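# Sharp Minimax Risk for Robust Hypothesis Testing with Wasserstein and Other Convex Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of testing two convex uncertainty sets from $m$ observations, without assuming that a Huber–Strassen least favorable pair exists. For i.i.d. observations, under a non-lattice condition, one pair of distributions is still least favorable up to a factor $1+o(1)$. This fails when the law of each observation may depend on the past. At almost every point of the error trade-off curve, the classical prefactor $m^{-1/2}$ is then replaced by $m^{-\gamma/2+o(1)}$. Here $\gamma\in[0,1]$ is the variance of the optimal detector times the curvature of the error exponent. For Wasserstein balls around empirical distributions, in any dimension, we obtain the risk up to constant factors at all but finitely many points of the curve. With only four training points, the sum of optimal one-sample detectors can be polynomially worse than the minimax test, and dependence can cost the largest possible factor, $\sqrt m$.

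## 1 Introduction

A robust test must decide between two families of distributions and keep its error small for every member of each. The classical solution is due to Huber [13] and Huber and Strassen [14]. For contamination neighborhoods, and more generally for 2-alternating capacities, the likelihood ratio test of a single *least favorable* pair is minimax for every sample size. It remains minimax if the law of each observation is chosen after seeing the earlier ones.

Many useful uncertainty sets have no such pair. Gao, Xie, Xie and Xu [6] proposed Wasserstein balls around empirical distributions and showed that a nearly optimal test for *one* observation can be computed on the training points. Their least favorable distributions depend on the surrogate loss. Decisions, however, are usually based on many observations, and these are often dependent, as in the accelerometer streams of [6]. For general convex sets the exponential rate of the minimax risk is known, and it is the same for independent and dependent data [3]. The rate does not tell us whether the risk of a given test is close to the minimax risk, or whether dependence has a cost.

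We answer both questions. Write $e^{-mI}$ for the Chernoff bound of the two sets.

- **Independent data.** The minimax risk has order $m^{-1/2}e^{-mI}$. In the non-lattice case we find the constant, and it equals that of a single pair. Thus the Huber–Strassen reduction holds asymptotically without any capacity structure.
- **Dependent data.** The minimax risk is $m^{-\gamma/2+o(1)}e^{-mI}$ with $\gamma=\sigma^2I''$. The exponent $\gamma$ is below one whenever the optimal detector varies to first order with the loss. The dependence on the loss seen in [6] therefore has a statistical price, which we compute.
- **Wasserstein sets.** The $o(1)$ can be removed, and $\gamma$ depends only on the radii and the distances between training points.

There are two obstacles. (i) Many distributions can be equally bad for the Chernoff bound while giving the detector different variances. (ii) With dependent data, the worst case is a control problem in which the likelihood ratio itself is controlled. Section 3 gives the results for general convex sets (Theorems 1 and 2). Section 4 sharpens them for Wasserstein sets (Theorem 3) and describes an exactly minimax test. Section 5 solves an example in closed form. All proofs are in Appendix A.

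## 2 Problem Set-up and Related Work

Let $\Omega$ be a Polish space. Let $\mathcal P_1,\mathcal P_2$ be nonempty, disjoint, convex and weakly compact sets of probability measures on $\Omega$. We observe $\omega_1,\dots,\omega_m$ and consider two versions of the hypothesis $H_k$, $k=1,2$.

- In the *i.i.d. model*, the joint law is $P^{\otimes m}$ for some $P\in\mathcal P_k$.
- In the *adaptive model*, the conditional law of each $\omega_t$ given the past lies in $\mathcal P_k$ almost surely. We write $\mathcal A_k$ for this set of joint laws.

A test is a Borel map $T:\Omega^m\to[0,1]$ giving the probability of accepting $H_2$. Let $\alpha(T)$ and $\beta(T)$ be its worst-case errors under $H_1$ and $H_2$. The *minimax risk* is
$$R_m(\tau)=\inf_T\{e^{-m\tau}\alpha(T)+\beta(T)\},$$
denoted $R^{\rm iid}_m$ or $R^{\rm ad}_m$ according to the model. The parameter $\tau$ selects a point on the trade-off curve of the two error exponents. The criterion $\inf_T\max(\alpha,\beta)$ lies between $R_m(0)/2$ and $R_m(0)$.

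For $0<s<1$, with $p_k$ the density of $P_k$ with respect to any dominating measure, put
$$\rho(s)=\sup_{P_1\in\mathcal P_1,\,P_2\in\mathcal P_2}\int p_1^sp_2^{1-s},\qquad \Lambda=\log\rho,\qquad I(\tau)=\sup_{0<s<1}\{s\tau-\Lambda(s)\}.$$

**Assumption 1** (Bounded optimal detectors). For each $s\in(0,1)$ there is a bounded continuous $\phi_s:\Omega\to\mathbb R$ such that $f_1=e^{-(1-s)\phi_s}$ and $f_2=e^{s\phi_s}$ satisfy $\mathbb E_Pf_k\le\rho(s)$ for all $P\in\mathcal P_k$, $k=1,2$.

We assume this throughout. It holds on a finite alphabet whenever each set contains a law of full support, and it always holds for the Wasserstein sets of [6]. Both facts are shown in the proof of Theorem 3.

Call a pair attaining $\rho(s)$ an *$s$-pair*. By the equality case of Hölder's inequality, $(P_1,P_2)$ is an $s$-pair if and only if
$$f_1\,dP_1=f_2\,dP_2=\rho(s)\,dM \tag{1}$$
for a probability measure $M$, its *tilted law*. In that case $\phi_s=\log dP_1/dP_2$. The set $\mathcal M_s$ of tilted laws is convex and compact.

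Let $J=(\Lambda'(0+),\Lambda'(1-))$. Lemma 1 in the appendix shows that $\Lambda$ is strictly convex and that $0\in J$. Hence $I$ is $C^1$ on $J$, and its defining supremum is attained at $s(\tau)=I'(\tau)$. The lemma also shows that
$$\sigma^2(\tau)=\min\{\operatorname{Var}_M\phi_s:\ M\in\mathcal M_s,\ \mathbb E_M\phi_s=\tau\},\qquad s=s(\tau), \tag{2}$$
is well defined and positive.

We write $\asymp$ for equality up to positive constant factors. These factors, and the constants $c,C$, may depend on the sets and on $\tau$, but not on $m$.

### 2.1 Related Work

Outside the capacity setting [13, 14], minimax tests for one observation are known for relative entropy balls [16] and Wasserstein balls [6, 22]. Batches are treated in [22] by a majority vote. For convex sets, the Hellinger affinity bounds the risk of repeated observations from both sides, with a factor two between the exponents. This goes back to Le Cam [15] and was made computational by Goldenshluger, Juditsky and Nemirovski [7].

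Brandão, Harrow, Lee and Peres [3] proved that, on a finite alphabet, the adaptive model has the same Stein and Chernoff exponents as the hardest pair; see also [17]. Vera-Sigüenza and Esposito [20] give finite-sample Rényi bounds for the i.i.d. model and identify a pair that is least favorable at the level of the exponent. Gül [8, 9] compares asymptotic and finite-sample minimaxity. He shows that even a pair that is optimal for every $s$ need not be a Huber–Strassen pair.

For simple hypotheses the prefactor $m^{-1/2}$ is due to Bahadur and Rao [2]. That order is to be expected in our i.i.d. model too, so the main content of Theorem 1 is the constant. We are not aware of an earlier determination of the prefactor in the adaptive model beyond the capacity setting.

Two further lines of work are close to ours. Fauß, Zoubir and Poor [5] characterize minimax sequential tests by dynamic programming with state-dependent least favorable distributions. Our Proposition 2 is a fixed-horizon Wasserstein version of their idea. Gurel-Gurevich, Peres and Zeitouni [10] and Armstrong and Zeitouni [1] found anomalous exponents for martingales with controlled variance. Like [1], we use a supersolution for the upper bound. Our mechanism is different, since the adversary pays for a drift, and our exponent is explicit. Our lower bound follows the control approach to large deviations [4].

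## 3 Minimax Risk

We begin with independent observations.

**Theorem 1** (Asymptotically least favorable pair). *Let $\tau\in J$ and $s=s(\tau)$. Then $R_m^{\rm iid}(\tau)\asymp m^{-1/2}e^{-mI(\tau)}$. If $\phi_s$ is non-lattice under every $M$ that is feasible in (2), then*
$$R^{\rm iid}_m(\tau)=(1+o(1))\,R^*_m(\tau)=(1+o(1))\,\frac{e^{-mI(\tau)}}{s(1-s)\,\sigma(\tau)\sqrt{2\pi m}},$$
*where $R_m^*$ is the optimal risk for the simple hypotheses given by any $s$-pair attaining (2).*

**The test.** It compares $\sum_t\phi_s(\omega_t)$ with $m\tau$. It shifts the threshold when the empirical distribution resembles a worst-case tilted law of only one hypothesis. This check, in the spirit of Hoeffding's test [11], deals with distributions that attain the Chernoff bound but belong to no $s$-pair.

For the adaptive model we need a second-order notion.

**Definition 1** (Regular and smooth points). A point $\tau\in J$ is *regular* if $I''(\tau)$ exists and $\sigma^2$ is approximately continuous at $\tau$, that is, continuous along a set of Lebesgue density one at $\tau$. It is *smooth* if $I$ is $C^3$ and $\sigma^2$ is Lipschitz near $\tau$. At a regular point, put
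$$\gamma(\tau)=\sigma^2(\tau)\,I''(\tau).$$

**Theorem 2** (Minimax risk under dependence). *For every $\tau\in J$ we have $cm^{-1/2}\le e^{mI(\tau)}R^{\rm ad}_m(\tau)\le1$. Almost every $\tau\in J$ is regular. At every regular point, $0\le\gamma(\tau)\le1$ and*
$$R_m^{\rm ad}(\tau)=m^{-\gamma(\tau)/2+o(1)}\,e^{-mI(\tau)}.$$

Dependence therefore multiplies the minimax risk by $m^{(1-\gamma)/2+o(1)}$.

**Intuition on the exponent.** Errors come from sequences whose log-likelihood ratio ends within $O(1)$ of $m\tau$. With $r$ observations left, reaching that window requires a drift $\mu$ of mean square about $\sigma^2/r$. For a fixed pair the drift must arise by chance, at a cost of $\mu^2/(2\sigma^2)$ per step in log-probability. An adaptive adversary can also change the pair, which lowers the cost to $I''\mu^2/2$. Summing over $r$ gives $(\gamma/2)\log m$. The upper bound shows that no other manipulation helps.

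The next result gives a simple sufficient condition for $\gamma<1$.

**Proposition 1** (Moving detectors). *Let $\tau$ be regular, let $s=s(\tau)$, and let $M$ attain (2). Suppose the derivative $\dot\phi=\partial_s\phi_s$ exists $M$-almost everywhere. Then*
$$\gamma(\tau)\le\frac{\sigma^2(\tau)}{\sigma^2(\tau)+s(1-s)\,\mathbb E_M\dot\phi^2}.$$

## 4 Wasserstein Uncertainty Sets

Let $\Omega$ be a closed subset of $\mathbb R^d$ with any norm, and let $\mathcal W$ be the Wasserstein distance of order one. Let $Q_1,Q_2$ be empirical distributions and $\widehat\Omega$ the union of their supports. Following [6], take
$$\mathcal P_k=\{P:\mathcal W(P,Q_k)\le\theta_k\},\qquad\theta_k>0,\quad\theta_1+\theta_2<\mathcal W(Q_1,Q_2). \tag{3}$$
These sets are disjoint, convex and weakly compact. Let $\widehat{\mathcal P}_k$ be the polytope of members of $\mathcal P_k$ supported on $\widehat\Omega$.

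**Theorem 3** (Risk up to constants). *For the sets (3), Assumption 1 holds. The functions $\rho$, $I$ and $\sigma^2$ are unchanged if each $\mathcal P_k$ is replaced by $\widehat{\mathcal P}_k$. All but finitely many $\tau\in J$ are smooth, and at every smooth point*
$$R^{\rm ad}_m(\tau)\asymp m^{-\gamma(\tau)/2}\,e^{-mI(\tau)}.$$

This risk is attained by a test with a two-dimensional state.

**Proposition 2** (Exactly minimax test). *For the sets (3), let $V_0(w_1,w_2)=\min(w_1,w_2)$ and*
$$V_{t+1}(w_1,w_2)=\max_{p_1\in\widehat{\mathcal P}_1,\ p_2\in\widehat{\mathcal P}_2}\ \sum_{x\in\widehat\Omega}V_t\big(w_1p_1(x),w_2p_2(x)\big). \tag{4}$$
*Then $R_m^{\rm ad}(\tau)=V_m(e^{-m\tau},1)$ for all $m$ and $\tau$. A minimax test is obtained by updating a point of $[0,1]^2$ after each observation.*

**Relation to the one-sample program.** Each evaluation of (4) is the convex program of [6, Theorem 3] with the concave auxiliary function $\psi(p)=V_t(w_1p,w_2(1-p))$. Its size does not depend on $d$. The minimax test thus uses a loss that changes with the evidence so far and the number of observations left.

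## 5 A Four-Point Example

In the Euclidean plane take
$$x_1=(-3,0),\quad y_1=(3,0),\quad x_2=\big(-\tfrac{15}2,\tfrac{7\sqrt7}2\big),\quad y_2=\big(\tfrac{15}2,\tfrac{7\sqrt7}2\big).$$
The distances $d_j=\|x_j-y_j\|$ are $6$ and $15$. The diagonals of this trapezoid have length $14$ and its legs have length $\sqrt{106}$. Let $Q_1$ be uniform on $\{x_1,x_2\}$ and $Q_2$ uniform on $\{y_1,y_2\}$. Take $\theta_1=\theta_2=\theta$ and $\tau=0$. By symmetry $s(0)=1/2$, and we write $\rho=\rho(1/2)$.

For $0<\lambda\le1/4$ define $\ell_j$, $z_j$ and $\theta(\lambda)$ by
$$2\sinh(\ell_j/2)=\lambda d_j,\qquad z_j=\frac1{1+e^{\ell_j}},\qquad\theta(\lambda)=\frac{d_1z_1+d_2z_2}2.$$
The function $\theta(\lambda)$ decreases from $21/4$ to $177/170$. Let the random variable $\ell$ take the value $\ell_j$ with probability proportional to $1/\cosh(\ell_j/2)$.

**Proposition 3.** *In both of the following cases, $\tau=0$ is smooth.*

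*(i) If $\theta=\theta(\lambda)$ with $\lambda<1/4$, then*
$$\gamma=\frac{\mathbb E\,\ell^2}{\mathbb E\,\ell^2+\operatorname{Var}\big(\ell\coth(\ell/2)\big)}\in(0,1).$$
*Moreover, any test that compares $\sum_t\phi_{1/2}(\omega_t)$ with a deterministic threshold has adaptive risk at least $c\rho^m$ for large $m$.*

*(ii) If $1<\theta<177/170$, then $\rho=3/8+\theta/4$ and $\gamma=0$.*

The function $\phi_{1/2}/2$ is the optimal detector of [6] for the exponential loss. Table 1 compares its sum with the minimax tests.

Table 1: Order of the risk in the four-point example.

| Radius | Minimax, i.i.d. | Minimax, adaptive | Sum of detectors, adaptive |
|---|---|---|---|
| $177/170<\theta<21/4$ | $\rho^mm^{-1/2}$ | $\rho^mm^{-\gamma/2}$, $0<\gamma<1$ | $\rho^m$ |
| $1<\theta<177/170$ | $\rho^mm^{-1/2}$ | $\rho^m$ | $\rho^m$ |

In the first row $\gamma$ varies continuously with $\theta$. It tends to $855/889$ as $\theta\downarrow177/170$, and it is zero just below that radius.

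## 6 Conclusion

Huber's theory gives two guarantees: one pair is least favorable, and dependence costs nothing. For convex sets with bounded optimal detectors, the first survives asymptotically for i.i.d. data. The second fails by a power of $m$ determined by $\sigma^2I''$.

We have not determined the constant in the adaptive model, or in the i.i.d. model for lattice detectors. We have also not determined the exponent at irregular points, which for particular sets may include $\tau=0$.

## A Proofs

### A.1 Preliminaries

For a pair $P=(P_1,P_2)$, let $\nu_{s,P}$ be the image of the measure $p_1^sp_2^{1-s}/\rho(s)$ under $\log(p_1/p_2)$. Its mass is at most one. The function $G_P(s)=\int p_1^sp_2^{1-s}$ is analytic and bounded by one on the strip $0<\operatorname{Re}s<1$. By Cauchy's estimates, each derivative
$$G_P^{(i)}(s)=\rho(s)\int z^i\,\nu_{s,P}(dz) \tag{5}$$
is bounded, uniformly in $P$ and locally uniformly in $s$.

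**Lemma 1.**

*(i) If $G_{P^j}(s)\to\rho(s)$, then along a subsequence $\nu_{s,P^j}$ converges, weakly and in all moments, to the law of $\phi_s$ under some $M\in\mathcal M_s$. In particular $\mathcal M_s\neq\emptyset$.*

*(ii) $\Lambda$ is strictly convex, $\partial\Lambda(s)=\{\mathbb E_M\phi_s:M\in\mathcal M_s\}$, and $0\in J$.*

*(iii) $\sigma^2$ is positive and lower semicontinuous. Almost every $\tau\in J$ is regular, and $0\le\gamma\le1$ at regular points.*

*Proof.* (i) Put $a_k=f_kp_k/\rho(s)$, so that $\int a_k\le1$. The weighted AM–GM inequality gives
$$sa_1+(1-s)a_2-a_1^sa_2^{1-s}\ge\min(s,1-s)\,(\sqrt{a_1}-\sqrt{a_2})^2.$$
Since $a_1^sa_2^{1-s}$ lies between $a_1$ and $a_2$, it follows that
$$\nu_{s,P}(\mathbb R)\ge1-y\quad\Longrightarrow\quad\|a_1-a_2\|_1+\Big|1-\int a_1\Big|\le C\sqrt y. \tag{6}$$
Pass to a weakly convergent subsequence of $P^j$. By (6), its limit satisfies (1) for some $M$, and the measures $a_1^sa_2^{1-s}$ converge weakly to $M$. They give the set $\{|\log(a_1/a_2)|>\epsilon\}$ mass at most $\|a_1-a_2\|_1/(1-e^{-\epsilon})\to0$. Since $\log(p_1/p_2)=\phi_s+\log(a_1/a_2)$ and $\phi_s$ is continuous, $\nu_{s,P^j}$ converges weakly as claimed. The moments converge by (5).

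(ii) $\Lambda$ is a supremum of convex functions. For $M\in\mathcal M_s$,
$$\Lambda(s+h)\ge\Lambda(s)+\log\mathbb E_Me^{h\phi_s}. \tag{7}$$
The detector is not $M$-almost surely constant, because $P_1\ne P_2$. So $\mathbb E_M\phi_s\in\partial\Lambda(s)$, and $\Lambda$ is affine on no interval.

Now let $s_j\to s$, and let $P^j$ be $s_j$-pairs with tilted laws $M_j$. By (5), $G^{(i)}_{P^j}(s_j)-G^{(i)}_{P^j}(s)\to0$ for each $i\ge0$. By (i), along a subsequence the mean and variance of $\phi_{s_j}$ under $M_j$ converge to those of $\phi_s$ under some $M\in\mathcal M_s$. Taking $s_j\uparrow s$ and $s_j\downarrow s$ produces both endpoints of $\partial\Lambda(s)$, and convexity of $\mathcal M_s$ gives the whole interval.

The two laws of a $1/2$-pair are equivalent and distinct. Hence $\Lambda(0+)=\Lambda(1-)=0>\Lambda(1/2)$, and $0\in J$.

(iii) Positivity follows from compactness of $\mathcal M_s$. The limit argument in (ii), with $s_j=s(\tau_j)$, gives lower semicontinuity. Measurable functions are approximately continuous almost everywhere, and the monotone function $I'$ is differentiable almost everywhere. Finally, taking Legendre transforms in (7) with $M$ attaining (2) gives $I(\tau+\mu)\le I(\tau)+s\mu+\mu^2/(2\sigma^2)+o(\mu^2)$. So $\gamma\le1$. ∎

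From now on, fix $\tau\in J$. Unless an argument is displayed, $s$, $I$, $I''$, $\sigma$ and $\gamma$ are evaluated at $\tau$, and $\phi=\phi_s$, $\rho=\rho(s)$. Put
$$U(x)=\min(e^{(1-s)x},e^{-sx}).$$
For joint densities $\mathbf p_1,\mathbf p_2$, the optimal risk of the simple test is
$$\int\min(e^{-m\tau}\mathbf p_1,\mathbf p_2)=e^{-mI}\int\frac{\mathbf p_1^s\mathbf p_2^{1-s}}{\rho^m}\,U(X),\qquad X=\log\frac{\mathbf p_1}{\mathbf p_2}-m\tau. \tag{8}$$

**Lemma 2.** *$R^{\rm ad}_m(\tau)$ is the supremum of (8) over $\mathcal A_1\times\mathcal A_2$.*

*Proof.* The closed convex set $\mathcal P_k$ is a countable intersection of weakly closed half-spaces. Hence a joint law belongs to $\mathcal A_k$ if and only if
$$\mathbb E\Big[h(\omega_1,\dots,\omega_{t-1})\Big(g(\omega_t)-\max_{P\in\mathcal P_k}\mathbb E_Pg\Big)\Big]\le0 \tag{9}$$
for all $t$ and all bounded continuous $g$ and $h\ge0$. Thus $\mathcal A_k$ is convex and closed. It is tight, because its marginals lie in $\mathcal P_k$.

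Apply Sion's minimax theorem with continuous tests. For a fixed pair of joint laws, continuous tests approach the value (8). So $R_m^{\rm ad}$ is at most the stated supremum. The reverse inequality is immediate. ∎

### A.2 Proof of Theorem 1

*Step 1: lower bound.* Let $X=\sum_t(\phi(\omega_t)-\tau)$, and let $M$ attain (2). By (8),
$$R^{\rm iid}_m\ge R^*_m=e^{-mI}\,\mathbb E_{M^{\otimes m}}U(X).$$
The Berry–Esseen theorem, applied to a sufficiently long fixed interval, gives $\mathbb EU(X)\ge c/\sqrt m$. In the non-lattice case the local limit theorem [18] gives
$$\liminf_m\sqrt m\,\mathbb EU(X)\ge\frac{\int U}{\sigma\sqrt{2\pi}}=\frac1{s(1-s)\sigma\sqrt{2\pi}}.$$

*Step 2: the test.* For $P\in\mathcal P_k$ put $w_P=\mathbb E_Pf_k/\rho\le1$ and $dM_P=f_k\,dP/(\rho w_P)$. Both depend continuously on $P$. The compact sets
$$\mathcal N_k=\{M_P:P\in\mathcal P_k,\ w_P=1\}$$
satisfy $\mathcal N_1\cap\mathcal N_2=\mathcal M_s$ by (1).

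Let $\mathsf d$ be the bounded-Lipschitz metric and $\widehat M$ the empirical distribution of the observations. Define
$$e_m=\max_k\sup\{\mathsf d(M_P,\mathcal N_k):P\in\mathcal P_k,\ w_P\ge1-m^{-1/2}\},\qquad e_m'=\sup_P\mathbb E_{M_P^{\otimes m}}\mathsf d(\widehat M,M_P).$$
Compactness gives $e_m\to0$. Also $e_m'\to0$, because the family $\{M_P\}$ is tight and the bounded-Lipschitz unit ball is totally bounded on each compact set.

Put $\epsilon_m=e_m+e_m'+m^{-1/4}$ and $E_k=\{\mathsf d(\widehat M,\mathcal N_k)\le\epsilon_m\}$. The test accepts $H_2$ if and only if
$$X<\widehat c:=m^{1/4}(\mathbb 1_{E_2}-\mathbb 1_{E_1}).$$

*Step 3: the critical distributions.* For $P\in\mathcal P_1$, a change of measure gives
$$e^{mI}e^{-m\tau}P^{\otimes m}(X<\widehat c)=w_P^m\,\mathbb E_{M_P^{\otimes m}}\big[e^{(1-s)X};X<\widehat c\big]. \tag{10}$$
It suffices to bound (10) along an arbitrary sequence $P_m$, and we may pass to subsequences.

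If $w_{P_m}<1-m^{-1/2}$, then (10) is at most $\exp(m^{1/4}-\sqrt m)$. Otherwise we may assume that $M_m:=M_{P_m}$ converges to some $M\in\mathcal N_1$. By McDiarmid's inequality, $\mathsf d(\widehat M,M_m)\le e'_m+m^{-1/4}$ except with probability $e^{-\sqrt m/2}$. The exceptional event contributes $o(m^{-1/2})$ to (10). Outside it, $E_1$ holds and so $\widehat c\le0$.

If $M\notin\mathcal N_2$, then outside the exceptional event $E_2$ fails for large $m$. Hence $\widehat c=-m^{1/4}$ there, and (10) is $o(m^{-1/2})$.

If $M\in\mathcal N_2$, then (10) is at most $\mathbb E_{M_m^{\otimes m}}g(X)+o(m^{-1/2})$, where $g(x)=e^{(1-s)x}\mathbb 1_{x\le0}$. When $\mathbb E_M\phi\ne\tau$, this expectation is exponentially small by Hoeffding's inequality.

*Step 4: the constant.* In the remaining case $M$ is feasible in (2), so $\operatorname{Var}_M\phi\ge\sigma^2$. By Berry–Esseen, $X$ lies in any unit interval with probability at most $C/\sqrt m$. Thus $\mathbb Eg(X)\le C/\sqrt m$.

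Suppose $\phi$ is non-lattice under $M$. Let $k_\epsilon$ be a Fejér kernel with mass at least $1-\epsilon$ on $[-\epsilon,\epsilon]$. The function
$$\bar g(x)=\frac{e^{2\epsilon}}{1-\epsilon}\,(g*k_\epsilon)(x-\epsilon)$$
majorizes $g$, and its Fourier transform is supported on a compact interval $S$. If $\chi_m$ is the characteristic function of $\phi$ under $M_m$, Fourier inversion gives
$$\mathbb Eg(X)\le\frac{\int\bar g}{2\pi}\int_S|\chi_m(y)|^m\,dy.$$
The $\chi_m$ converge uniformly on $S$ to a function of modulus less than one away from zero. On a small fixed neighborhood of zero, $|\chi_m(y)|\le e^{-(\sigma^2-\epsilon)y^2/2}$ for large $m$. Letting $m\to\infty$ and then $\epsilon\to0$ yields
$$\limsup_m\sqrt m\,\mathbb Eg(X)\le\frac1{(1-s)\sigma\sqrt{2\pi}}.$$
The error under $H_2$ is treated symmetrically, with $s$ in place of $1-s$. The sum of the two bounds matches Step 1. ∎

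### A.3 Proof of Theorem 2

The bounds valid for every $\tau$ follow from Theorem 1, Lemma 2 and $U\le1$. By Lemma 1, it remains to prove the asymptotic formula at a regular $\tau$. We keep the error terms explicit for use in Theorem 3.

**Lower bound.**

*Step 1: the available drifts.* By approximate continuity, there is a set $\Gamma$ with the following properties.

- It consists of $0$, a sequence decreasing to $0$ and a sequence increasing to $0$.
- In each sequence, the ratios of consecutive terms tend to one.
- We have $\tau+\Gamma\subset J$, and $\sigma^2(\tau+\mu)\to\sigma^2$ as $\mu\to0$ in $\Gamma$.

For each $\mu\in\Gamma$, fix an $s(\tau+\mu)$-pair $(P_1^\mu,P_2^\mu)$ whose tilted law $M^\mu$ attains $\sigma^2(\tau+\mu)$.

Choose $\delta>0$ with $[-\delta,\delta]\subset\operatorname{conv}\Gamma$, and write $\bar u=u\mathbb 1_{|u|\le\delta}$. Given $u$, round $\bar u$ at random to an adjacent point $\mu\in\Gamma$ so that $\mathbb E\mu=\bar u$. Let
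$$D(\mu)=I(\tau+\mu)-I-s\mu=I''\mu^2/2+o(\mu^2).$$
There is a bounded nondecreasing $\eta$, with $\eta(0+)=0$ and $\eta(y)\ge\min(y,1)$, such that
$$\mathbb E[\sigma^2(\tau+\mu)+(\mu-\bar u)^2]\le\sigma^2+\eta(|u|),\qquad\mathbb ED(\mu)\le\big(I''/2+\eta(|u|)\big)u^2. \tag{11}$$

*Step 2: the adversary.* For $t=1,\dots,m$, define recursively
$$u_t=-\sum_{i<t}\frac{\xi_i}{m-i},\qquad\xi_t=\phi_{s(\tau+\mu_t)}(\omega_t)-\tau-\bar u_t,$$
where $\mu_t$ is the random rounding of $\bar u_t$. In words, each fluctuation is cancelled evenly over the remaining steps.

Let $\mathbf P_1$, $\mathbf P_2$ and $\mathbf M$ be the laws of $(\mu_t,\omega_t)_{t\le m}$ when $\omega_t$ is drawn from $P_1^{\mu_t}$, $P_2^{\mu_t}$ and $M^{\mu_t}$, respectively. Under $\mathbf P_k$ the observations satisfy (9), and revealing the $\mu_t$ can only help a test. All expectations in Steps 2 and 3 are under $\mathbf M$.

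Since $\sum_tu_t=-\sum_{i<m}\xi_i$, we have
$$X:=\log\frac{d\mathbf P_1}{d\mathbf P_2}-m\tau=\sum_t(\xi_t+\bar u_t)=\xi_m-\sum_tu_t\mathbb 1_{|u_t|>\delta}. \tag{12}$$
By (1), $\mathbb E\log(d\mathbf P_2/d\mathbf M)=-\sum_t\mathbb EI(\tau+\mu_t)$. Also $\mathbb EX=\sum_t\mathbb E\mu_t$. Jensen's inequality now gives
$$\log R_m^{\rm ad}\ge\log\mathbb E\Big[\frac{d\mathbf P_2}{d\mathbf M}\min(e^X,1)\Big]\ge-mI-\sum_t\mathbb ED(\mu_t)-\mathbb E|X|. \tag{13}$$

*Step 3: the cost.* The $\xi_t$ are martingale differences, and their fourth moments are uniformly bounded by (5). Put $r=m-t+1$. Burkholder's inequality gives
$$\mathbb Eu_t^4\le C\Big(\sum_{j\ge r}j^{-2}\Big)^2\le Cr^{-2}.$$
By (12), $\mathbb E|X|\le C+\delta^{-3}\sum_t\mathbb Eu_t^4\le C$.

Write $\eta_r=\eta(r^{-1/4})$. Markov's inequality gives $\mathbf M(|u_t|>r^{-1/4})\le C/r$. Applying this at each time $i\le t$, and using (11) and the monotonicity of $\eta$, we get $\mathbb E\xi_i^2\le\sigma^2+C\eta_r$. By orthogonality,
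$$\mathbb Eu_t^2\le\frac{\sigma^2+C\eta_r}r,\qquad\mathbb E[\eta(|u_t|)u_t^2]\le\eta_r\mathbb Eu_t^2+Cr^{1/2}\mathbb Eu_t^4\le\frac{C\eta_r}r.$$
Inserting these bounds in (11) and (13),
$$\log R^{\rm ad}_m\ge-mI-\frac\gamma2\log m-C-C\sum_{r\le m}\frac{\eta(r^{-1/4})}r. \tag{14}$$
The last sum is $o(\log m)$.

**Upper bound.** If $I''=0$, the bound $R_m^{\rm ad}\le e^{-mI}$ suffices. Otherwise put $b=1/I''\ge\sigma^2$.

*Step 4: two uniform estimates.* Any $\tau'\in\partial\Lambda(s+h)$ satisfies $I'(\tau')=s+h$, so $\tau'=\tau+bh+o(h)$. Hence $\partial\Lambda(s)=\{\tau\}$ and
$$H(h):=\Lambda(s+h)-\Lambda(s)-h\tau=bh^2/2+o(h^2). \tag{15}$$
In particular, every $M\in\mathcal M_s$ is feasible in (2).

Let $\nu$ range over the measures $\nu_{s,P}$ translated by $-\tau$. Each satisfies $\int e^{hz}\nu(dz)\le e^{H(h)}$. By (15) and Lemma 1(i), we may enlarge $\eta$, keeping its stated properties, so that
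$$H(h)\le\big(b+\eta(|h|)\big)\frac{h^2}2\ \text{ for small }h,\qquad\nu(\mathbb R)\ge1-y\ \Longrightarrow\int z^2\,\nu(dz)\ge\sigma^2-\eta(y). \tag{16}$$

*Step 5: a supersolution.* Set
$$\delta_r=r^{-1/4},\qquad\varepsilon_r=\eta(r^{-1/8}),\qquad B_1=b,\qquad B_{r+1}=B_r+b+3\varepsilon_r,$$
and define the concave functions
$$F_r(x)=\min_{|h|\le\delta_r}\{hx+B_rh^2/2\}.$$
We claim that there are $r_0$ and $C_0$ such that, for all $r\ge r_0$, all $x$ and all $\nu$,
$$\int e^{F_r(x+z)}\,\nu(dz)\le e^{F_{r+1}(x)-\kappa_r},\qquad\kappa_r=\frac{\sigma^2-C_0\varepsilon_r}{2B_r}. \tag{17}$$
Note that $\kappa_r\le1/r$.

Let $h=F_r'(x)$ be the minimizer defining $F_r(x)$. For $|h'|\le\delta_r$, strong convexity gives
$$h'x+B_rh'^2/2\ge F_r(x)+B_r(h'-h)^2/2.$$
Add $(B_{r+1}-B_r)h'^2/2$ to both sides and minimize over $|h'|\le\delta_{r+1}$. Since $B_r/B_{r+1}=1-O(1/r)$ and $\varepsilon_r\ge r^{-1/8}$, for large $r$ we obtain
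$$F_{r+1}(x)-F_r(x)\ge\frac{(B_{r+1}-B_r)B_r}{B_{r+1}}\cdot\frac{h^2}2\ge H(h)+\frac{\varepsilon_rh^2}2\ge0. \tag{18}$$
By concavity of $F_r$,
$$N:=\int e^{F_r(x+z)-F_r(x)}\nu(dz)\le\int e^{hz}\nu(dz)\le e^{H(h)}.$$
There are three cases, each for large $r$.

(a) Suppose $|h|\ge\delta_r/2$. Then $\varepsilon_rh^2/2\ge r^{-5/8}/8\ge1/r$, and (17) follows from (18).

(b) Suppose $\nu(\mathbb R)<1-r^{-1/8}$. By (5), $N\le\nu(\mathbb R)+C|h|\le1-r^{-1/8}+Cr^{-1/4}\le e^{-1/r}$. Again (17) follows.

(c) Suppose neither holds. Then $|x|<B_r\delta_r/2$, and $B_r\delta_r\ge br^{3/4}$. So for $|z|\le r^{1/8}$, both $x$ and $x+z$ lie in the quadratic range of $F_r$, and
$$e^{F_r(x+z)-F_r(x)}=e^{hz-z^2/(2B_r)}\le e^{hz}-(1-Cr^{-1/8})\frac{z^2}{2B_r}.$$
By (5), the region $|z|>r^{1/8}$ contributes at most $Cr^{-1/4}$ to the second moment of $\nu$. Using (16) and $0\le H(h)\le Cr^{-1/2}$,
$$N\le e^{H(h)}-\frac{\sigma^2-C\varepsilon_r}{2B_r}\le e^{H(h)-\kappa_r}$$
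for a suitable $C_0$. With (18), this proves (17).

*Step 6: iteration.* Increase $r_0$ so that $\delta_{r_0}<\min(s,1-s)$. Then $U(x)\le e^{-\delta_{r_0}|x|}\le e^{F_{r_0}(x)}$.

Given laws in $\mathcal A_1$ and $\mathcal A_2$, choose versions of their conditional laws that lie in $\mathcal P_1$ and $\mathcal P_2$ for every history. In (8), integrate out $\omega_m,\dots,\omega_1$ in turn, applying (17) each time. Since $F_r(0)=0$, Lemma 2 gives
$$\log R_m^{\rm ad}\le-mI-\sum_{r=r_0}^{r_0+m-1}\kappa_r.$$
Finally, $1/B_r\ge1/(br)-Cr^{-2}\sum_{j<r}\varepsilon_j$. Exchanging the order of summation yields
$$\log R^{\rm ad}_m\le-mI-\frac\gamma2\log m+C+C\sum_{r\le m}\frac{\eta(r^{-1/8})}r. \tag{19}$$
The last sum is again $o(\log m)$. ∎

### A.4 Proof of Proposition 1

We may assume $I''>0$. Let $(P_1,P_2)$ be the pair with tilted law $M$. Put $s'=s+h$ and $\Delta=\phi_{s'}-\phi_s$. Assumption 1 gives
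$$\rho(s')\ge s'\,\mathbb E_{P_1}e^{-(1-s')\phi_{s'}}+(1-s')\,\mathbb E_{P_2}e^{s'\phi_{s'}}.$$
By (1), this reads
$$e^{H(h)}\ge\mathbb E_M\Big[e^{h(\phi-\tau)}\big(s'e^{-(1-s')\Delta}+(1-s')e^{s'\Delta}\big)\Big]. \tag{20}$$
The second factor is at least one. Almost everywhere it equals $1+s(1-s)\dot\phi^2h^2/2+o(h^2)$. Fatou's lemma and (15) give $1/I''\ge\sigma^2+s(1-s)\mathbb E_M\dot\phi^2$. ∎

### A.5 Proofs for Section 4

The next lemma is a form of the support reduction in [6] and the extension in [22]. We include a short proof.

**Lemma 3.** *Consider the sets (3).*

*(i) For each $(P_1,P_2)\in\mathcal P_1\times\mathcal P_2$ there is one Markov kernel $\Pi$ with $\Pi P_k\in\widehat{\mathcal P}_k$ for both $k$.*

*(ii) For each $g=(g_1,g_2):\widehat\Omega\to\mathbb R_+^2$ there is a continuous $\bar g:\Omega\to\mathbb R_+^2$ with $\sup_{\mathcal P_k}\mathbb E\bar g_k\le\max_{\widehat{\mathcal P}_k}\mathbb Eg_k$ for both $k$. Moreover, each $\bar g(\omega)$ dominates, coordinatewise, a convex combination of values of $g$.*

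*Proof.* Given $\omega\in\Omega$ and $x^1,x^2\in\widehat\Omega$, put $r_k=\|\omega-x^k\|$. Let $Y=x^2$ with probability $r_1/(r_1+r_2)$, and $Y=x^1$ otherwise. If $r_1=r_2=0$, let $Y=\omega$. The triangle inequality gives
$$\mathbb E\|Y-x^k\|\le r_k,\qquad k=1,2. \tag{21}$$

(i) Given $\omega$, draw each $x^k$ from its conditional law in an optimal coupling of $P_k$ and $Q_k$, and output $Y$. By (21), neither transport cost increases.

(ii) Linear programming duality gives $\lambda_k\ge0$ such that
$$\max_{\widehat{\mathcal P}_k}\mathbb Eg_k=\lambda_k\theta_k+\mathbb E_{Q_k}\tilde g_k,\qquad\tilde g_k(x)=\max_{y\in\widehat\Omega}\{g_k(y)-\lambda_k\|x-y\|\}.$$
Put $\bar g_k(\omega)=\min_{x\in\widehat\Omega}\{\tilde g_k(x)+\lambda_k\|\omega-x\|\}$. This function is $\lambda_k$-Lipschitz and agrees with $\tilde g_k$ on $\widehat\Omega$, which gives the bound on expectations. If $x^k$ attains the minimum, then (21) gives $\mathbb Eg_k(Y)\le\tilde g_k(x^k)+\lambda_kr_k=\bar g_k(\omega)$. ∎

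By Jensen's inequality, part (i) has the following consequence.

> (∗) For continuous, concave, positively homogeneous $\Psi$ on $\mathbb R_+^2$, the supremum of $\int\Psi(p_1,p_2)$ over $\mathcal P_1\times\mathcal P_2$ equals its maximum over $\widehat{\mathcal P}_1\times\widehat{\mathcal P}_2$.

*Proof of Theorem 3.*

*Step 1: Assumption 1.* First consider a finite alphabet on which each set contains a law of full support. By the minimax theorem,
$$\rho(s)=\inf_\phi\Big\{s\max_{\mathcal P_1}\mathbb Ee^{-(1-s)\phi}+(1-s)\max_{\mathcal P_2}\mathbb Ee^{s\phi}\Big\}.$$
Full support makes the objective coercive, so a minimizer exists. Optimality under adding a constant to $\phi$ forces the two maxima to be equal. Both therefore equal $\rho(s)$.

This applies to $\widehat{\mathcal P}_1,\widehat{\mathcal P}_2$, since $\theta_k>0$. By (∗), these polytopes have the same $\rho$ as the balls. Extend the resulting $(f_1,f_2)$ by Lemma 3(ii). The extensions are bounded away from zero. They satisfy $\bar f_1^s\bar f_2^{1-s}\ge1$, since this inequality defines a convex, upward closed set. Let $\phi_s(\omega)$ be the point nearest to zero in the nonempty interval
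$$\Big[-\frac{\log\bar f_1(\omega)}{1-s},\ \frac{\log\bar f_2(\omega)}s\Big].$$
This function is bounded and continuous, and it satisfies Assumption 1.

*Step 2: reduction and smoothness.* Apply the kernel of Lemma 3(i) to an $s$-pair. For each $x\in\widehat\Omega$, Hölder's inequality gives
$$\int\Pi(\omega,x)\,p_1^sp_2^{1-s}\le(\Pi P_1(x))^s(\Pi P_2(x))^{1-s}.$$
Maximality forces equality. So $p_1/p_2=\Pi P_1(x)/\Pi P_2(x)$ almost surely on $\{\Pi(\cdot,x)>0\}$. The image is therefore an $s$-pair with the same measure $\nu_{s,P}$, and $\sigma^2$ can be computed on $\widehat\Omega$.

It follows that $I$ and $\sigma^2$ are definable, with parameters, in the real exponential field. This structure is o-minimal [21]. Every definable function of one variable is therefore $C^3$ outside a finite set [19, Chapter 7].

*Step 3: summable errors.* Let $\tau$ be smooth. We show that (14) and (19) hold with $\eta(y)=C\min(y,1)^c$ for some $c\in(0,1]$. Both error sums are then bounded, which proves the theorem.

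For (11), take $\Gamma=\{0\}\cup\{\pm1/j:j\ge j_0\}$, so that $|\mu-\bar u|\le Cu^2$. When $I''>0$, the first part of (16) holds because $\Lambda$ is $C^3$ near $s$.

For fixed $x$, the left side of (17) is $\int\Psi(p_1,p_2)$ with
$$\Psi(p_1,p_2)=\rho^{-1}\min_{|h|\le\delta_r}e^{h(x-\tau)+B_rh^2/2}\,p_1^{s+h}p_2^{1-s-h}.$$
This function is concave and positively homogeneous. By (∗), we need (17), and hence the second part of (16), only for pairs on $\widehat\Omega$.

The $s$-pairs on $\widehat\Omega$ are the points of a polytope that satisfy the linear equations $f_1p_1=f_2p_2$ and $\sum_xf_1(x)p_1(x)=\rho$. Hoffman's bound [12] states that the distance to the solution set of a feasible linear system is at most a constant times the residual. By (6), a pair with $\nu(\mathbb R)\ge1-y$ is thus within $C\sqrt y$ of an $s$-pair. The function $p^sq^{1-s}(\log(p/q)-\tau)^2$, extended by zero, is Hölder continuous on $[0,1]^2$. Hence $\int z^2\,d\nu\ge\sigma^2-Cy^c$. ∎

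*Proof of Proposition 2.* Let $K_0=\{v\in[0,1]^2:v_1+v_2\ge1\}$. Let $K_{t+1}$ consist of those $v\in[0,1]^2$ for which some $g:\widehat\Omega\to K_t$ satisfies $\max_{\widehat{\mathcal P}_k}\mathbb Eg_k\le v_k$ for both $k$. These sets are compact, convex and upward closed in the square. By the minimax theorem and induction,
$$V_t(w_1,w_2)=\min_{v\in K_t}(w_1v_1+w_2v_2).$$

The test starts at a point of $K_m$ attaining $V_m(e^{-m\tau},1)$. At a state $v\in K_{t+1}$, it takes the witness $g$ of least Euclidean norm and extends it by Lemma 3(ii), using the least optimal multipliers. These choices are Borel in $v$. On observing $\omega$, it moves to the coordinatewise minimum of $\bar g(\omega)$ and $(1,1)$, which lies in $K_t$. At the end it accepts $H_2$ with probability $v_1$, and so accepts $H_1$ with probability at most $v_2$.

Under any law in $\mathcal A_k$, the $k$th coordinate of the state is a supermartingale. The risk is therefore at most $V_m(e^{-m\tau},1)$. Conversely, playing the maximizers in (4) at each history defines adaptive laws on $\widehat\Omega^m$ for which (8) equals this value. ∎

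### A.6 Proof of Proposition 3

By Theorem 3 we may work on $\widehat\Omega$. Put $\phi(x_j)=\ell_j$, $\phi(y_j)=-\ell_j$ and $f_1=e^{-\phi/2}$. We first check that
$$f_1(\omega)-f_1(x_i)\le\lambda\|\omega-x_i\|,\qquad\omega\in\widehat\Omega,\ i=1,2. \tag{22}$$
Equality holds on the edges $x_j\to y_j$. On the edge $x_1\to y_2$,
$$\frac{f_1(y_2)-f_1(x_1)}\lambda=\frac{21}2+\sqrt{\lambda^{-2}+\tfrac{225}4}-\sqrt{\lambda^{-2}+9}.$$
This increases with $\lambda$ and equals $14$ at $\lambda=1/4$. The remaining edges are strict, because
$$f_1(y_1)-f_1(x_2)<f_1(y_2)-f_1(x_1),\qquad|f_1(x_1)-f_1(x_2)|<9\lambda.$$

By (22), $\mathbb E_Pf_1\le\mathbb E_{Q_1}f_1+\lambda\theta$ on $\widehat{\mathcal P}_1$. Equality holds exactly when $P$ is obtained by spending the whole budget on tight edges. The mirror statement holds for $f_2=e^{\phi/2}$. By Hölder's inequality, a pair that attains both equalities and has log-likelihood ratio $\phi$ is a $1/2$-pair.

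*Case (i): smoothness.* Let $P_1$ move a fraction $u_j$ of the mass at $x_j$ to $y_j$. Let $P_2$ move a fraction $v_j$ of the mass at $y_j$ to $x_j$. Consider maximizing
$$\frac12\sum_j\big[(1-u_j)^sv_j^{1-s}+u_j^s(1-v_j)^{1-s}\big]\quad\text{subject to}\quad\sum_jd_ju_j=\sum_jd_jv_j=2\theta.$$
With $\phi_s$ the log-likelihood ratio of the pair, the Lagrange conditions are
$$f_1(y_j)-f_1(x_j)=\lambda_1(s)d_j,\qquad f_2(x_j)-f_2(y_j)=\lambda_2(s)d_j. \tag{23}$$
They hold at $s=1/2$ with $u=v=z$. The Hessian there is negative definite. Indeed, the two concave terms in the $j$th bracket have a common null direction only if $u_j+v_j=1$, whereas $z_j<1/2$.

The implicit function theorem gives a solution analytic in $s$ near $1/2$. The strict inequalities in (22) persist, so by the preceding argument this solution is an $s$-pair. Every $s$-pair on $\widehat\Omega$ uses only the tight edges, so it is the only one. Thus $\Lambda$ and the tilted variance are analytic near $1/2$. Since $\Lambda''>0$ by (7), the point $\tau=0$ is smooth, and $\sigma^2=\mathbb E\ell^2$.

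*Case (i): the exponent.* For all $s$ near $1/2$, the $1/2$-pair spends its whole budget on the tight edges in (23). It therefore satisfies $\mathbb E_{P_k}f_k=\rho(s)$ for those $s$. Differentiating gives $\mathbb E_M\dot\phi=0$. Also (20) is an equality, so
$$\Lambda''(1/2)=\sigma^2+\tfrac14\mathbb E_M\dot\phi^2.$$
By symmetry $\phi_s(y_j)=-\phi_{1-s}(x_j)$, so $\dot\phi(x_j)=\dot\phi(y_j)$. Differentiating the second equation in (23) gives
$$\dot\phi(x_j)=2\lambda_2'(1/2)/\lambda-2\ell_j\coth(\ell_j/2).$$
Hence $\frac14\mathbb E_M\dot\phi^2=\operatorname{Var}(\ell\coth(\ell/2))$. This is positive, because $\ell\coth(\ell/2)$ is strictly increasing and $\ell_1<\ell_2$. Since $I''(0)=1/\Lambda''(1/2)$, the formula for $\gamma$ follows.

*Case (i): the sum of detectors.* Every $u$ with $\sum_jd_ju_j=2\theta$ gives a law in $\mathcal P_1$ with $\mathbb Ef_1=\rho$. After tilting by $f_1/\rho$, the mean of $\phi$ is affine in $u$ and vanishes at $u=z$. Its gradient is proportional to $(\ell_j\cosh(\ell_j/2))_j$, which is not parallel to $(d_j)_j$. So two such laws have tilted means $\mu_0$ and $-\mu_0$, for some $\mu_0>0$.

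Let $X_t=\sum_{i\le t}\phi(\omega_i)$. Use the first law when $X_t<-L$ and the second otherwise. The tilted walk has bounded steps and drift $\mu_0$ toward $-L$. For a small fixed $\kappa>0$, it therefore satisfies
$$\mathbb E\cosh\big(\kappa(X_{t+1}+L)\big)\le(1-c)\,\mathbb E\cosh\big(\kappa(X_t+L)\big)+C,$$
with constants independent of $L$.

For a large fixed $L$, the event $\{-2L<X_m<0\}$ then has tilted probability at least $1/2$ for all large $m$. Undoing the tilt gives $\mathbf P_1(X_m<0)\ge\frac12e^{-L}\rho^m$. This bounds $\alpha$ from below when the threshold is nonnegative. The mirror strategy bounds $\beta$ from below when it is negative.

*Case (ii).* Take $\lambda=1/4$, so that $\ell_1=\log4$ and $\ell_2=\log16$. For $0<t<1/32$ let
$$P_1=\big(\tfrac12-t\big)\big(\tfrac45\delta_{x_1}+\tfrac15\delta_{y_1}\big)+\big(\tfrac12+t\big)\big(\tfrac{16}{17}\delta_{x_2}+\tfrac1{17}\delta_{y_2}\big),$$
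and let $P_2$ be its mirror image. The law $P_1$ is obtained from $Q_1$ by positive flows on the three tight edges $x_1\to y_1$, $x_1\to y_2$ and $x_2\to y_2$. The cost is $177/170-112t/85$, which ranges over $(1,177/170)$. Choose $t$ so that it equals $\theta$. Then $(P_1,P_2)$ is a $1/2$-pair, and $\rho=\mathbb E_{Q_1}f_1+\theta/4=3/8+\theta/4$.

The three edges form a spanning tree. Hence every law on $\widehat\Omega$ near $P_1$ with $\mathbb Ef_1=\rho$ is reached along them at cost $\theta$. The same holds for $P_2$. The signed measure
$$\zeta=5(\delta_{x_1}-\delta_{y_1})-2(\delta_{x_2}-\delta_{y_2})$$
annihilates $1$, $e^{\phi/2}$ and $e^{-\phi/2}$, while $\int\phi\,d\zeta=2\log4\neq0$. If $M$ is the tilted law of $(P_1,P_2)$, then (1) shows that $M+\epsilon\zeta\in\mathcal M_{1/2}$ for small $\epsilon$ of either sign.

Thus $0$ is interior to $\partial\Lambda(1/2)$, and $I$ is affine near $0$. Near $0$, the function $\sigma^2(\tau)+\tau^2$ is the minimum of the linear functional $\mathbb E_M\phi^2$ on the slice $\{\mathbb E_M\phi=\tau\}$ of $\mathcal M_{1/2}$. It is therefore convex, and so locally Lipschitz. Hence $0$ is smooth and $\gamma=0$. ∎
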